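# A sharp noncentral $\chi^2$ bound for the minimum of the nonlinear Tikhonov functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter choice method of Mead and Renaut rests on the $\chi^2$ distribution, with $q$ degrees of freedom, of the minimum of a linear Tikhonov functional. We determine how far this result extends to nonlinear models when the true solution is fixed and the data and reference solution have normal errors of known covariance. For a twice continuously differentiable model satisfying rank and properness conditions, the global minimum is stochastically no larger than a noncentral $\chi^2$ variable with $q$ degrees of freedom and noncentrality $(\delta+\eta)^2$. Here $2\delta$ bounds the mean curvature of the weighted model surface and $\eta$ is the weighted bias of the errors. Neither needs to be small. A quadratic example shows that no bound independent of the number $n$ of unknowns can be better, at any level. For standard form regularization with unbiased errors, $n\to\infty$, $m=o(n^2)$ data and a $\kappa$-Lipschitz weighted Jacobian, the central $\chi^2$ approximation is uniformly valid if and only if $n\kappa=o(m^{1/4})$. Further examples show that mean curvature gives no lower bound, and that the upper bound fails when the true solution is instead drawn from the prior.

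*Tikhonov regularization, nonlinear least squares, $\chi^2$ principle, mean curvature*

AMS classification scheme numbers: 65J20, 62J02, 60E15, 53C42

## 1. Introduction

We consider nonlinear systems $F(x)=b$, where $F:\mathcal U\to\mathbb R^m$ is twice continuously differentiable on an open set $\mathcal U\subset\mathbb R^n$. Our object is the optimal value of the generalized Tikhonov functional,

$$J=\inf_{x\in\mathcal U}\{\|F(x)-b\|^2_{W_b}+\|D(x-x_0)\|^2_{W_x}\}. \tag{1}$$

Here $\|v\|_W^2=v^TWv$, the weights are symmetric positive definite, and $D\in\mathbb R^{p\times n}$ has rank $p$. The unregularized case $p=0$ is allowed. We put

$$N=m+p,\qquad q=m-n+p,$$

and assume $q\ge1$.

For linear $F$, Mead and Renaut [13] proved that $J$ has the $\chi^2_q$ distribution when the weights are inverse error covariances. They select the regularization parameter by requiring $J$ to be consistent with that distribution. Their application to soil hydrology, however, is nonlinear, and is treated by repeated linearization. It is therefore natural to ask what remains of the theorem for (1).

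Except in Proposition 5.2, the true solution $x^\dagger\in\mathcal U$ is fixed and

$$b=F(x^\dagger)+\epsilon,\qquad Dx_0=Dx^\dagger+\zeta, \tag{2}$$

where $\epsilon$ and $\zeta$ are independent normal vectors with covariances $C_b=W_b^{-1}$ and $C_x=W_x^{-1}$. Thus $x_0$ is itself a measurement. This is how it arises in the experiments of [13], where it is either a perturbed exact solution or a laboratory estimate. We allow the errors to be biased, and write

$$\eta^2=\|\mathbb E\epsilon\|_{W_b}^2+\|\mathbb E\zeta\|_{W_x}^2 .$$

Our main result is that, under rank and properness conditions which always hold for $D=I$ and $\mathcal U=\mathbb R^n$,

$$\mathbb P(J>t)\le \mathbb P\big(\chi^2_q((\delta+\eta)^2)>t\big)\qquad\text{for all } t>0. \tag{3}$$

The argument of $\chi^2_q$ is the noncentrality, and $\delta$ bounds a weighted trace of the second derivative of $F$. For given $q$, $\delta$, $\eta$ and $t$, the right side is the exact supremum of the left side over models of all dimensions. For $\eta=0$, fixed $\delta$ and large $q$, the earlier finite-sample bounds known to us raise the upper limit for $J$ by an amount of order $\delta\sqrt q$. Inequality (3) raises it by about $\delta^2$.

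Section 2 reviews the linear theory and defines $\delta$. Section 3 proves (3), together with a local version, and Section 4 compares it with other bounds. The examples in Section 5 show that it is sharp, locate the point at which the central $\chi^2$ approximation fails, and rule out two further extensions. Conclusions are given in Section 6, and one estimate is deferred to the Appendix.

## 2. Theoretical Background

Stack the two terms of (1) by setting

$$\Phi(x)=\begin{bmatrix}W_b^{1/2}F(x)\\ W_x^{1/2}Dx\end{bmatrix},\qquad Y=\begin{bmatrix}W_b^{1/2}b\\ W_x^{1/2}Dx_0\end{bmatrix},\qquad \mathcal M=\Phi(\mathcal U).$$

Then

$$J=\operatorname{dist}(Y,\mathcal M)^2,\qquad Y=y^\dagger+a+Z, \tag{4}$$

where $y^\dagger=\Phi(x^\dagger)$, $a$ is a fixed vector of length $\eta$, and $Z$ is standard normal in $\mathbb R^N$.

When $\mathcal M$ is an $n$-dimensional subspace and $a=0$, (4) gives the $\chi^2_q$ law of [13, Theorem 3.1]. A bias makes the law noncentral, as shown by Renaut, Hnětynková and Mead [14]. Mead and Hammerquist [12] carried the test over to nonlinear problems through the linearizations used by Gauss–Newton and Levenberg–Marquardt iterations. In regression, approximate corrections for the curvature of $\mathcal M$ go back to Beale [5] and Bates and Watts [4].

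### *2.1. Measuring the nonlinearity*

Let $A=F'(x)$ and $K=\Phi'(x)$. The matrix $K$ has rank $n$ exactly when

$$\mathcal N(A)\cap\mathcal N(D)=\{0\}. \tag{5}$$

In that case define

$$\tilde C=(K^TK)^{-1}=(A^TW_bA+D^TW_xD)^{-1},\qquad P=K\tilde CK^T,\qquad Q=I_N-P.$$

The matrix $\tilde C$ is the posterior covariance of the linearized problem, and $Q$ is an orthogonal projection of rank $q$. Set

$$\beta_k=\tfrac12\operatorname{tr}(\tilde C\,\nabla^2\Phi_k(x)),\quad k=1,\dots,N,\qquad \delta(x)=\|Q\beta\|. \tag{6}$$

Geometrically, $2Q\beta$ is the mean curvature vector of $\mathcal M$, taken as the trace of the second fundamental form. Statistically, $\beta$ is the vector in the second order bias formulae of Box [7] and Cook and Tsai [8].

The quantity $\delta(x)$ is computed with the tools of the linear theory. If $d_k=\frac12\operatorname{tr}(\tilde C\nabla^2F_k(x))$, then

$$\delta(x)^2=\min_v\{\|Av-d\|^2_{W_b}+\|Dv\|^2_{W_x}\}.$$

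For $D=I$ this equals $d^T(AC_xA^T+C_b)^{-1}d$, which is the functional in [13, (6)] evaluated at the residual $d$.

**Lemma 2.1** *Assume (5) at $x$.*

*(i) If $\|Q\Phi''(x)[v,v]\|\le\kappa\|Kv\|^2$ for all $v$, then $\delta(x)\le n\kappa/2$.*

*(ii) If $\Phi$ is holomorphic as a map from a subset of $\mathbb C^{n/2}$ to $\mathbb C^{N/2}$, then $\delta(x)=0$.*

**Proof.** If $Kv_1,\dots,Kv_n$ are orthonormal, then $\tilde C=\sum v_jv_j^T$ and $2\beta=\sum\Phi''[v_j,v_j]$. This gives (i). In case (ii) the $v_j$ can be chosen in pairs $v,\mathrm iv$, and $\Phi''[\mathrm iv,\mathrm iv]=-\Phi''[v,v]$. ■

Thus $\delta$ may vanish for strongly nonlinear models. Finally, let

$$\mathcal K_R=\{x\in\mathcal U:\|\Phi(x)-y^\dagger\|\le R\}.$$

We call the model *regular* if (5) holds throughout $\mathcal U$ and every $\mathcal K_R$ is compact. Every model with $D=I$ and $\mathcal U=\mathbb R^n$ is regular.

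## 3. Extension to Nonlinear Tikhonov Regularization

We let the noise variance $s$ grow from $0$ to $1$, and follow the probability that the data lie in a tube around $\mathcal M$. At the point of $\mathcal M$ where this probability is smallest, the Neyman–Pearson argument shows that a cylinder drifting at constant speed is the worst case. The use of heat flow and a maximum principle for Gaussian inequalities follows Bakry and Ledoux [3] and Borell [6].

For a Borel set $E\subset\mathbb R^N$, the function

$$u(s,y)=\mathbb P(y+\sqrt sZ\in E),\qquad s>0,$$

is smooth and satisfies $\partial_su=\frac12\operatorname{tr}\nabla^2u$. Given $\rho>0$ and $\mu\ge0$, put

$$\pi(s)=\mathbb P\big(\chi_q^2(s\mu^2)\le\rho^2/s\big),\qquad c(s)=\frac{\rho^2/s-q-s\mu^2}{2s}.$$

**Lemma 3.1** *Let $Q$ be an orthogonal projection of rank $q$, and let $h=Qh$ satisfy $\|h\|\le\mu$. Then at every $(s,y)$,*

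$$\tfrac12\operatorname{tr}(Q\nabla^2u)-h^T\nabla u\ \ge\ \pi'(s)+c(s)\,(u-\pi(s)). \tag{7}$$

*If equality holds, then $E$ agrees, up to a null set, with the set of points within distance $\rho$ of an affine subspace of dimension $N-q$.*

**Proof.** The left side is affine in $h$, and $h$ is a convex combination of vectors of length $\mu$ in the range of $Q$. For both assertions we may therefore assume $\|h\|=\mu$.

Let $\mathbf 1$ be the indicator of the event $y+\sqrt sZ\in E$. Differentiating the normal density gives

$$\nabla u=s^{-1/2}\,\mathbb E[\mathbf 1Z],\qquad \nabla^2u=s^{-1}\,\mathbb E[\mathbf 1(ZZ^T-I)].$$

Define $V=(\|QZ-\sqrt s\,h\|^2-\rho^2/s)/(2s)$. Completing the square,

$$\frac{\|QZ\|^2-q}{2s}-\frac{h^TZ}{\sqrt s}=V+c(s). \tag{8}$$

Hence the left side of (7) equals $\mathbb E[\mathbf 1V]+cu$.

Let $\varphi_s$ be the centered normal density with covariance $sI$ on the range of $Q$. Then

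$$\pi(s)=\mathbb P(V\le0)=\int_{\|w\|\le\rho}\varphi_s(w+sh)\,dw .$$

At $w+sh=\sqrt s\,QZ$, the logarithmic derivative of the integrand with respect to $s$ is the left side of (8). Therefore $\pi'=\mathbb E[\min(V,0)]+c\pi$.

The two sides of (7) thus differ by $\mathbb E[\mathbf 1V-\min(V,0)]$, which is nonnegative. It vanishes only if $\mathbf 1$ is almost surely the indicator of $V\le0$. In that case $E$ agrees almost everywhere with $\{y':\|Q(y'-y)-sh\|\le\rho\}$. ■

**Lemma 3.2** *Let $f(s,x)=u(s,\Phi(x)+sa)$. If $f(s,\cdot)$ has a local minimum at a point $x\in\mathcal U$ where (5) holds, then*

$$\partial_sf\ge\tfrac12\operatorname{tr}(Q\nabla^2u)-h^T\nabla u,\qquad h=Q(\beta-a),$$

*where $Q$ and $\beta$ are evaluated at $x$, and the derivatives of $u$ at $(s,\Phi(x)+sa)$. Moreover $\|h\|\le\delta(x)+\eta$.*

**Proof.** The first order condition is $K^T\nabla u=0$, so $\nabla u=Q\nabla u$. The second order condition gives

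$$0\le\operatorname{tr}(\tilde C\nabla_x^2f)=\operatorname{tr}(P\nabla^2u)+2\beta^T\nabla u.$$

Insert both facts into

$$\partial_sf=\tfrac12\operatorname{tr}(P\nabla^2u)+\tfrac12\operatorname{tr}(Q\nabla^2u)+a^T\nabla u.$$

The bound on $\|h\|$ follows from (6). ■

**Theorem 3.1** *Assume (2). Let $r>0$ and $R>r+\eta$. Suppose that $\mathcal K_R$ is compact, and that (5) and $\delta(x)\le\delta$ hold on $\mathcal K_R$. Then*

$$\mathbb P(J>r^2)\le\mathbb P\big(\chi^2_q((\delta+\eta)^2)>r^2\big)+\mathbb P\big(\chi^2_N>(R-r-\eta)^2\big). \tag{9}$$

**Proof.** Take $\mu=\delta+\eta$, $0<\rho<r$ and

$$E=\{y:\operatorname{dist}(y,\mathcal M)\le r\}\cup\{y:\|y-y^\dagger\|\ge R-r\}.$$

With $f$ as in Lemma 3.2, we show that

$$w(s,x):=f(s,x)-\pi(s)\ge0\qquad\text{on }(0,1]\times\mathcal K_R. \tag{10}$$

Let $\Psi$ be the standard normal distribution function. Keeping only the coordinate in the direction of the noncentrality gives

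$$\pi(s)\le\Psi\big((\rho-s\mu)/\sqrt s\big). \tag{11}$$

*Small $s$.* The set $E$ contains the ball of radius $r$ about every $\Phi(x)$. Hence, uniformly in $x$ as $s\to0$,

$$1-f(s,x)\le\mathbb P\big(\|Z\|>(r-s\eta)/\sqrt s\big)=\exp\big(-r^2/(2s)+o(1/s)\big).$$

By (11), $1-\pi(s)\ge\exp(-\rho^2/(2s)+o(1/s))$. Since $\rho<r$, there is $s_0\in(0,1)$ such that $w\ge0$ for $s\le s_0$.

*The boundary.* Suppose $\|\Phi(x)-y^\dagger\|=R$, and put $\nu=(\Phi(x)-y^\dagger)/R$. The set $E$ contains the half-space $\nu^T(y-y^\dagger)\ge R-r$. Therefore, by (11),

$$f(s,x)\ge\Psi\big((r-s\eta)/\sqrt s\big)\ge\pi(s).$$

*The interior.* For $\tau>0$ consider

$$v(s,x)=\exp\Big(-\int_{s_0}^sc\Big)\,w(s,x)+\tau s$$

on the compact set $[s_0,1]\times\mathcal K_R$. Suppose that its minimum is negative and is attained at $(s,x)$. The preceding steps give $s>s_0$ and $\|\Phi(x)-y^\dagger\|<R$. Thus $\partial_sv\le0$, and $x$ is a local minimum of $f(s,\cdot)$ in $\mathcal U$. Lemmas 3.2 and 3.1 give $\partial_sw\ge cw$ at this point, and so $\partial_sv\ge\tau$. This is a contradiction. Letting $\tau\to0$ proves (10).

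At $(1,x^\dagger)$, (10) and (4) give

$$\mathbb P(\chi^2_q(\mu^2)\le\rho^2)\le\mathbb P(Y\in E)\le\mathbb P(J\le r^2)+\mathbb P(\|Z\|\ge R-r-\eta).$$

Let $\rho\uparrow r$. ■

**Corollary 3.1** *Assume (2). If the model is regular and $\delta(x)\le\delta$ on $\mathcal U$, then (3) holds, and in particular $\mathbb EJ\le q+(\delta+\eta)^2$. Inequality (3) is strict for every $t>0$ unless $\mathcal M$ lies in an affine subspace of dimension $n$.*

**Proof.** Letting $R\to\infty$ in (9) gives (3).

Letting $R\to\infty$ and $\rho\uparrow r$ in (10) shows that $w\ge0$ on $(0,1]\times\mathcal U$, where now $\rho=r$ and $E=\{y:\operatorname{dist}(y,\mathcal M)\le r\}$. Equality in (3) at $t=r^2$ means that $w(1,x^\dagger)=0$. Then $x^\dagger$ minimizes $f(1,\cdot)$ and $\partial_sw(1,x^\dagger)\le0$. By Lemma 3.2 this forces equality in (7).

So $E$ agrees almost everywhere with a closed cylinder of radius $r$ about an $n$-dimensional affine subspace. Every ball of radius $r$ centered on $\mathcal M$ must lie in this cylinder, and hence its center lies in the subspace. ■

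### *3.1. A single regularization parameter*

Let $W_x=\sigma^{-2}I_p$ with $\sigma$ unknown, and let $\eta=0$. Suppose that the model is regular and that $\delta$ bounds (6) for all $\sigma$ in an interval containing the true value. Let $t_\alpha$ be the upper $\alpha$ quantile of $\chi^2_q(\delta^2)$.

By Corollary 3.1, the set $\{\sigma:J(\sigma)\le t_\alpha\}$ contains the true value with probability at least $1-\alpha$. The function $J(\sigma)$ is nonincreasing, being an infimum of nonincreasing functions. Thus the monotone scalar equation of [13], with target $t_\alpha$ in place of $q$, yields a lower confidence limit for $\sigma$. This requires the global minimum in (1), since a local minimum may be larger.

## 4. Other Finite-Sample Bounds

In this section $\eta=0$.

Andrews and Mikusheva [2] assume that all normal curvatures of $\mathcal M$ are at most $\kappa$, as in Lemma 2.1(i). They compare $\mathcal M$ with a tangent sphere which bends away from the observed residual. This bounds $J$ stochastically by

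$$\Big(\sqrt{\chi_n^2+(\chi_q+1/\kappa)^2}-1/\kappa\Big)^2, \tag{12}$$

with $\chi_n$ and $\chi_q$ independent. For $\kappa=2\delta/n$ with $\delta$ fixed, $q=O(n)$ and $n\to\infty$, the square root of (12) is $\chi_q+\delta+o_P(1)$. For large $q$ the upper limit for $J$ therefore moves by about $2\delta\sqrt q$.

For illustration take $q=100$ and $\delta=2$. The normal approximation to the central $95\%$ interval in [13] has upper limit $127.7$. Adding $\delta$ to its square root gives $176.9$, whereas the normal approximation to (3) gives $132.8$. Bound (12) never exceeds $\chi^2_N$, so it can be the better one when $\delta$ is very large. On the other hand, (3) requires no bound on individual curvatures.

Mean curvature also enters through the Heintze–Karcher comparison [9], which Thompson [15] used to estimate the distance from Brownian motion to a submanifold. This route dominates the distance by a $q$-dimensional Bessel process with an added outward drift $\delta$. It treats the curvature as always directed against the residual, and again gives a shift of order $\delta\sqrt q$.

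For $\delta=0$ that comparison already leads to the central $\chi^2_q$ bound. Klartag [11] proved the same inequality for zero sets of holomorphic maps by stochastic localization. We therefore claim novelty in (3) only for $\delta>0$. The leading term of (3) as $t\to0$ corresponds to a lower bound on Gaussian weighted area, of the kind given by Huisken's monotonicity formula [10].

## 5. Examples

Write $d_K(X,X')=\sup_t|\mathbb P(X\le t)-\mathbb P(X'\le t)|$.

**Lemma 5.1** *Along a sequence of problems, let $X^\circ\sim\chi^2_q(\mu^2)$ with $\mu^2=O(\sqrt q)$, and let $X=X^\circ+o_P(\sqrt q)$. Then $d_K(X,X^\circ)\to0$.*

**Proof.** Every subsequence has a further subsequence along which $\mu^2/\sqrt q$ converges and $q$ is either constant or tends to infinity. Along it, $(X^\circ-q)/\sqrt q$ and $(X-q)/\sqrt q$ have the same continuous limit law. Convergence to a continuous distribution function is uniform. ■

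### *5.1. The bound cannot be improved*

Take identity weights, $D=[\,I_p\ \ 0\,]$, $\mathcal U=\mathbb R^n$, $x^\dagger=0$ and

$$F(x)=\big(x_{p+1},\dots,x_n,\ g(x),\ 0,\dots,0\big),\qquad g(x)=\delta\|x\|^2/n, \tag{13}$$

with $q-1$ zeros. Give the error in the component $g$ the mean $-\eta$, and all other errors mean zero.

Up to the order of coordinates, $\Phi(x)=(x,g(x),0)$. The model is regular and $\tilde C\preceq I$. Hence $\delta(x)\le\delta\operatorname{tr}(\tilde C)/n\le\delta$.

**Theorem 5.1** *Let $n\to\infty$, and let $q$ and $\mu=\delta+\eta$ vary so that $\mu^2=o(n)$ and $\mu^2=O(\sqrt q)$. Then for (13),*

$$d_K\big(J,\chi^2_q(\mu^2)\big)\to0 .$$

*In particular, for fixed $q$, $\delta$, $\eta$ and $t$, the right side of (3) is the supremum of $\mathbb P(J>t)$ over regular models of all dimensions with $\delta(x)\le\delta$.*

**Proof.** Split $Z=(\zeta,z,z')\in\mathbb R^n\times\mathbb R\times\mathbb R^{q-1}$. Then $J=J_1+\|z'\|^2$, where

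$$J_1=\min_x\{\|x-\zeta\|^2+(g(x)+\eta-z)^2\}.$$

Put $e=g(\zeta)+\eta-z$. Choosing $x=\zeta$ gives $J_1\le e^2$, so the minimizer lies within distance $|e|$ of $\zeta$. On that ball $\|\nabla g\|\le L:=2\delta(\|\zeta\|+|e|)/n$. Therefore

$$e^2\ge J_1\ge\min_{\ell\ge0}\{\ell^2+(|e|-L\ell)_+^2\}=\frac{e^2}{1+L^2}.$$

Since $\|\zeta\|^2/n=1+O_P(n^{-1/2})$ and $\mu^2=o(n)$, we have $e=\mu-z+o_P(1)$ and $L=o_P(1)$. It follows that

$$J=(\mu-z)^2+\|z'\|^2+o_P\big((1+\mu)^2\big).$$

Lemma 5.1 now applies. The last assertion follows on combining this with Corollary 3.1. ■

For fixed $\mu$ the theorem places no restriction on $m$. Thus (3) is also asymptotically sharp for square and overdetermined problems with $D=I$.

### *5.2. The range of validity of the central approximation*

Let $D=I$, $\mathcal U=\mathbb R^n$ and $\eta=0$, so that $q=m$. Denote by $\mathcal F(\kappa)$ the class of models for which the Jacobian of $x\mapsto W_b^{1/2}F(W_x^{-1/2}x)$ is $\kappa$-Lipschitz in the spectral norm.

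**Theorem 5.2** *Assume (2), and let $n\to\infty$ with $m=o(n^2)$. Then*

$$\sup_{\mathcal F(\kappa)}d_K(J,\chi^2_m)\to0\qquad\text{if and only if}\qquad n\kappa=o(m^{1/4}).$$

**Proof.** Suppose $n\kappa=o(m^{1/4})$, and take any sequence of models in $\mathcal F(\kappa)$. After a change of variables the weights are identities, and

$$\|\Phi''[v,v]\|\le\kappa\|v\|^2\le\kappa\|Kv\|^2 .$$

By Lemma 2.1 and Corollary 3.1, $J$ is stochastically at most $\chi^2_m(n^2\kappa^2/4)$. This variable can be written as a $\chi^2_m$ variable plus $o_P(\sqrt m)$. The Appendix shows that $J$ is at least a $\chi^2_m$ variable minus $o_P(\sqrt m)$. Applying Lemma 5.1 to both bounds proves sufficiency.

Conversely, suppose that $n^2\kappa^2/4\ge\gamma\sqrt m$ along a subsequence, for some $\gamma>0$. Then $\mathcal F(\kappa)$ contains (13) with $p=n$ and $\delta^2=\gamma\sqrt m=o(n)$. By Theorem 5.1, $d_K(J,\chi^2_m(\gamma\sqrt m))\to0$. But $d_K(\chi^2_m(\gamma\sqrt m),\chi^2_m)$ is positive for each $m$, and has a positive limit as $m\to\infty$ by the central limit theorem. ■

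For square problems the condition is $\kappa=o(n^{-3/4})$. The linearization error at distance $\sqrt n$ from $x^\dagger$ may be as large as $n\kappa/2$. The $\chi^2$ approximation can therefore survive a linearization error that grows without bound.

### *5.3. Two extensions which are false*

The acceptance interval in [13] is two-sided. Mean curvature alone says nothing about its lower end.

**Proposition 5.1** *For every even $m=n$, with $D=I$ and $\eta=0$, there is a sequence of regular polynomial models with $\delta(x)\equiv0$ for which $J\to0$ almost surely under (2).*

**Proof.** Choose a dense sequence $(z_j,w_j)$ in $\mathbb C^2$ whose first coordinates are distinct and nonzero. Let $G_k$ be a complex polynomial with $G_k(0)=0$ and $G_k(z_j)=w_j$ for $j\le k$. Apply $G_k$ to each coordinate of $\mathbb C^{n/2}$, and take identity weights and $x^\dagger=0$.

Lemma 2.1(ii) gives $\delta(x)\equiv0$. The distance from any fixed point to the graph of this map tends to zero as $k\to\infty$. ■

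The proof in [13] treats $x_0$ as constant and the solution as random. For linear $F$ this gives the same law for $J$ as (2). For nonlinear $F$ the distinction is essential.

**Proposition 5.2** *There are $\gamma>0$ and regular quadratic models with $m=n\to\infty$, $D=I$, identity weights and $\delta(x)\equiv0$ with the following property. If $x_0=0$, and $x^\dagger$ and $\epsilon$ are independent standard normal vectors, then*

$$\mathbb P\big(J>(1+\gamma)m\big)\to1 .$$

**Proof.** Let $G(z)=z_1^2+\dots+z_k^2$ on $\mathbb C^k$. Since $|G(z)|\le\|z\|^2$, every $\omega\in\mathbb C$ satisfies

$$\min_z\{\|z\|^2+|G(z)-\omega|^2\}\ge\min_{\theta\ge0}\{\theta+(|\omega|-\theta)_+^2\}\ge|\omega|-\tfrac14 .$$

Let $\omega=G(z^\dagger)+\epsilon$, where all real coordinates of $z^\dagger$ and $\epsilon$ are independent standard normal. By the central limit theorem, $\mathbb E|\omega|\to\infty$ as $k\to\infty$. Fix $k$ with $\mathbb E|\omega|\ge13/4$.

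For $m=n=2k\ell$, let $F$ apply $G$ to each of $\ell$ disjoint blocks, and let its remaining $m-2\ell$ real components vanish. This map is holomorphic, so $\delta(x)\equiv0$. With $\omega_j$ the data for block $j$,

$$J\ge\sum_{j=1}^\ell\big(|\omega_j|-\tfrac14\big)+\chi^2_{m-2\ell}.$$

By the law of large numbers, the right side divided by $m$ converges in probability to a limit of at least $1+1/(2k)$. Take $\gamma=1/(4k)$. ■

Under (2) with unbiased errors, these same models have $J$ stochastically below $\chi^2_m$ for every $x^\dagger$, by Corollary 3.1.

## 6. Conclusions

When the reference solution is a measurement with normal errors, the upper half of the $\chi^2$ test extends to regular nonlinear models of bounded mean curvature. The degrees of freedom remain $m-n+p$. Curvature and bias together contribute a noncentrality of at most $(\delta+\eta)^2$, and this value cannot be reduced uniformly in $n$. The lower half of the test, and the version in which the solution is drawn from the prior, both require further hypotheses.

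We have not determined the exact worst case for a fixed number of unknowns. It is also open which measure of nonlinearity gives a sharp bound when the solution is drawn from the prior.

## Appendix

We prove the lower estimate used in Theorem 5.2. Assume $n\kappa=o(m^{1/4})$ and $m=o(n^2)$, so that $\kappa\sqrt n\to0$. Normalize to identity weights, $x^\dagger=0$ and $\Phi(0)=0$, and let $K$, $P$ and $Q$ be evaluated at $0$. Note that $\|\Phi(x)-\Phi(x')\|\ge\|x-x'\|$.

Put $S(x)=\|x\|x$. Since $QK=0$, integrating $\Phi'-K$ along a segment gives

$$\|Q\Phi(x)-Q\Phi(x')\|\le\tfrac\kappa2(\|x\|+\|x'\|)\|x-x'\|\le\kappa\|S(x)-S(x')\|. \tag{14}$$

The second inequality follows from the identity

$$(S(x)-S(x'))^T(x-x')=\tfrac12(\|x\|+\|x'\|)\big(\|x-x'\|^2+(\|x\|-\|x'\|)^2\big).$$

With $\xi(x)=(QZ)^T\Phi(x)$ we have

$$\|Z-\Phi(x)\|^2=\|QZ\|^2+\|PZ-\Phi(x)\|^2-2\xi(x).$$

Let $x_1$ minimize $\|PZ-\Phi(x)\|$, chosen as a measurable function of $PZ$. The triangle inequality gives $\|x-x_1\|\le2\|PZ-\Phi(x)\|$ for all $x$. In particular $\|x_1\|\le2\|PZ\|=O_P(\sqrt n)$. In the same way, any minimizer of (1) has norm at most $2\|Z\|$.

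On the event $\|Z\|\le2\sqrt N$, whose probability tends to one, it follows that

$$J\ge\|QZ\|^2-2\xi(x_1)-T, \tag{15}$$

where

$$T=\sup_{\|x-x_1\|\le8\sqrt N}\big\{2\xi(x)-2\xi(x_1)-\tfrac14\|x-x_1\|^2\big\}\ge0 .$$

Condition on $PZ$, which is independent of $QZ$. By (14), $\xi(x_1)$ is centered normal with standard deviation at most $\kappa\|x_1\|^2$. Hence $\xi(x_1)=O_P(n\kappa)$.

To bound $T$ we use the Sudakov–Fernique inequality [1, Theorem 2.2.3]. It states that, of two almost surely bounded separable Gaussian processes with the same mean function, the one with smaller increment variances has the smaller expected supremum. By (14) we may therefore replace $\xi(x)$ by $\kappa Z_0^TS(x)$, with $Z_0$ standard normal in $\mathbb R^n$.

If $\ell=\|x-x_1\|$, then $\|S(x)-S(x_1)\|\le(2\|x_1\|+\ell)\ell$. The new expression under the supremum is thus at most

$$\big(4\kappa\|Z_0\|\|x_1\|\ell-\tfrac18\ell^2\big)+\big(2\kappa\|Z_0\|-\tfrac18\big)\ell^2 .$$

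Maximizing the two terms separately gives

$$\mathbb E[T\mid PZ]\le32\kappa^2n\|x_1\|^2+64N\,\mathbb E\big(2\kappa\|Z_0\|-\tfrac18\big)_+ .$$

Once $\kappa\sqrt n\le1/32$, the last expectation is at most $\mathbb E(\|Z_0\|-2\sqrt n)_+$. This is at most $e^{-n/2}$, by the Gaussian concentration bound $\mathbb P(\|Z_0\|>\sqrt n+\theta)\le e^{-\theta^2/2}$. Since $N=o(n^2)$, Markov's inequality gives $T=O_P(n^2\kappa^2)+o_P(1)$.

Thus (15) yields $J\ge\|QZ\|^2-o_P(\sqrt m)$, where $\|QZ\|^2\sim\chi^2_m$. ■
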